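# Sharp Error Tolerances for an Inexact Proximal Method for Accretive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the relative errors in the inexact proximal point method may be for an accretive mapping $T$ on a Banach space. To the proximal parameters $\lambda_n$ we attach explicit numbers $W_n$. Suppose that $T$ is m-accretive, that $T^{-1}$ is Lipschitz continuous at $0$ with modulus $\kappa$, and that $\limsup\kappa\lambda_n<1/2$. Then tolerances $\varepsilon_n\to0$ with $\limsup\varepsilon_nW_n<1$ give convergence from every starting point. If $\liminf\varepsilon_nW_n>1$, some strongly regular mapping of this kind on $\ell_\infty$ admits an unbounded sequence. For constant parameters the threshold is asymptotic to $\sqrt\pi/(4\sqrt n)$. Without regularity, we find the necessary and sufficient condition for boundedness in every infinite-dimensional $L_p$ space, assuming that $\varepsilon_n$ and $\lambda_n$ are nonincreasing and that $\lambda_n/\lambda_{2n}$ is bounded.

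**Key words:** proximal point algorithm, relative error, accretive mapping, strong regularity, Banach space.

**AMS Subject Classification:** 47H06, 47J25, 49J53, 90C48.

## 1 Introduction

In [1], Aragón Artacho and Geoffroy proposed an inexact proximal point method for the inclusion

$$0\in T(x), \tag{1.1}$$

where $T$ is a set-valued mapping between Banach spaces. When $T$ acts from a space $X$ to itself and the proximal terms are the classical ones, the method reads

$$e_n\in\lambda_n(x_n-x_{n-1})+T(x_n)\quad\text{for } n=1,2,\dots \tag{1.2}$$

with errors subject to

$$\|e_n\|\le\varepsilon_n\lambda_n\|x_n-x_{n-1}\|. \tag{1.3}$$

The parameters $\lambda_n$ and the tolerances $\varepsilon_n$ are positive numbers. Criterion (1.3) goes back to Rockafellar [13], who required $\sum\varepsilon_n<\infty$. In [1] it is only assumed that $\varepsilon_n\downarrow0$.

According to [1, Proposition 4.2], if $T^{-1}$ is Lipschitz continuous at $0$ and $\lambda_n\to0$, then every *bounded* sequence generated by the method converges superlinearly. That paper closes with three examples on the real line in which regularity fails to give boundedness. None of them is monotone, and none makes use of the errors. It is therefore natural to ask whether boundedness becomes automatic when $T$ is m-accretive, which is the counterpart of maximal monotonicity for a mapping from a Banach space to itself. All exact sequences are then bounded, so the answer depends on the tolerances.

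In Hilbert spaces, the argument of Han and He [8] gives boundedness when $\sum\varepsilon_n^2<\infty$. A fixed tolerance is possible if a correction step is added, and that step cannot be omitted in general [7, 14]. Nonsummable absolute errors have recently been treated through Tikhonov regularization [11]. For accretive mappings in Banach spaces, the classical theory assumes summable errors (see, *e.g.*, [12]), and we know of no sharp result for (1.3).

In this paper we show that the critical tolerance is $1/W_n$, where

$$W_n=\frac4\pi\sum_{k=1}^n\frac1{\lambda_k}\int_0^\infty\prod_{j=k}^n\frac{\lambda_j^2}{\lambda_j^2+\xi^2}\,d\xi\;-\;1. \tag{1.4}$$

More precisely, let $T$ be m-accretive, let $T^{-1}$ be Lipschitz continuous at $0$ with modulus $\kappa$, and assume that $\limsup\kappa\lambda_n<1/2$ and $\varepsilon_n\to0$. If $\limsup\varepsilon_nW_n<1$, every sequence converges to the solution, whatever the Banach space. If $\liminf\varepsilon_nW_n>1$, we construct such a mapping on $\ell_\infty$ that is strongly metrically regular at its zero and has an unbounded sequence. For $\lambda_n=\lambda n^{-\beta}$ with $\beta\ge0$, the threshold is asymptotic to $c_\beta/\sqrt n$, where

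$$c_\beta=\frac{\sqrt{2\beta+1}}2\;\Gamma\Big(\frac{4\beta+3}{4\beta+2}\Big)\Big/\Gamma\Big(\frac{\beta+1}{2\beta+1}\Big),\qquad c_0=\frac{\sqrt\pi}4. \tag{1.5}$$

We do not decide the case $\liminf\varepsilon_nW_n\le1\le\limsup\varepsilon_nW_n$.

We then drop regularity and assume only that (1.1) has a solution. Let $\varepsilon_n$ and $\lambda_n$ be nonincreasing, with $\lambda_n/\lambda_{2n}$ bounded. We prove that in an infinite-dimensional $L_p$ space, all sequences are bounded for all accretive $T$ with a zero if and only if

$$\sum_{n\ge1}\frac{(\sqrt n\,\varepsilon_n)^r}{n}<\infty, \tag{1.6}$$

where $r=r(p)$ is given by

$$r(p)=\begin{cases}1&\text{if } p=1\text{ or }p=\infty,\\ 2&\text{if }1<p\le2,\\ p/(p-1)&\text{if }2\le p<\infty.\end{cases}$$

Condition (1.6) with $r=1$ suffices in every Banach space. For $r=2$ it is the condition of Han and He. For $2<p<\infty$, a direct adaptation of their argument needs $\sum\varepsilon_n^{p/(p-1)}<\infty$, which is far from necessary: the critical power of $n$ is $-1/2$ for every $p$, and only the logarithmic correction depends on $p$.

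Our estimates start from the two-index inequality of Crandall and Liggett [6] and Kobayashi [10]. Reading such recursions as random walks is an idea developed for the Krasnosel'skii–Mann iteration by Baillon and Bruck [2] and by Cominetti, Soto and Vaisman [5], and extended to absolute errors in [4]. Bravo and Cominetti [3] proved that the recursive bounds for that iteration form a metric which is attained in a sup-norm space. Our example on $\ell_\infty$ adapts their idea to an implicit iteration driven by errors.

Section 2 collects definitions and a way of making an accretive mapping regular. Section 3 establishes the threshold $1/W_n$. Section 4 treats $L_p$ spaces and ends with the corresponding counterexamples.

## 2 Background material

All Banach spaces are real. We write $T:X\rightrightarrows X$ for a set-valued mapping, $\operatorname{gph}T$ for its graph and $I$ for the identity.

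**Definition 2.1.** *A mapping $T:X\rightrightarrows X$ is accretive if*

$$\|x-x'\|\le\|x-x'+t(v-v')\|\quad\text{for all }t>0\text{ and }(x,v),(x',v')\in\operatorname{gph}T.$$

*It is m-accretive if, in addition, $I+tT$ is onto for every $t>0$.*

The resolvents $(I+tT)^{-1}$ of an m-accretive mapping are nonexpansive functions defined on all of $X$, so the method can be run from any point. Given a sequence satisfying (1.2), we put

$$v_n=e_n+\lambda_n(x_{n-1}-x_n)\in T(x_n).$$

If $T$ is accretive, the choice $t=1/\lambda_n$ gives

$$\|x_n-x\|\le\|x_{n-1}-x\|+\|e_n-v\|/\lambda_n\quad\text{for all }(x,v)\in\operatorname{gph}T. \tag{2.1}$$

**Definition 2.2.** *The inverse $T^{-1}$ is Lipschitz continuous at $0$ with modulus $\kappa>0$ if (1.1) has a unique solution $\bar x$ and there is $b>0$ such that $\|x-\bar x\|\le\kappa\|y\|$ whenever $y\in T(x)$ and $\|y\|\le b$.*

Our regular examples have the stronger property

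$(R_\kappa)$ $\quad T^{-1}(0)=\{0\}$, and $T^{-1}$ is single-valued and $\kappa$-Lipschitz on a neighborhood of $0$.

Besides Lipschitz continuity of $T^{-1}$ at $0$, property $(R_\kappa)$ implies all three regularity properties studied in [1]: strong metric regularity, metric regularity and strong subregularity at $0$ for $0$. It can be enforced by a uniformly small perturbation. Part (i) of the next lemma is standard.

**Lemma 2.3.** *Let $A:X\rightrightarrows X$ be m-accretive.*

*(i) If $G:X\to X$ is nonexpansive and $c>0$, then $A+c(I-G)$ is m-accretive. In particular, so is $c(I-G)$.*

*(ii) Let $0\in A(0)$ and $\kappa,\theta>0$, and put $\Psi(x)=\theta x/\max\{\|x\|,\kappa\theta\}$. Then $\Psi$ is Lipschitz continuous, $\|\Psi(x)\|\le\theta$ for all $x$, and $A+\Psi$ is m-accretive and satisfies $(R_\kappa)$.*

**Proof.** (i) For $(x,a),(x',a')\in\operatorname{gph}A$ and $t>0$,

$$\|(1+tc)(x-x')+t(a-a')-tc(G(x)-G(x'))\|\ge(1+tc)\|x-x'\|-tc\|x-x'\|,$$

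so the sum is accretive. The inclusion $y\in x+tA(x)+tc(x-G(x))$ is solved by the fixed point of the contraction

$$x\mapsto\Big(I+\frac t{1+tc}A\Big)^{-1}\Big(\frac{y+tcG(x)}{1+tc}\Big).$$

(ii) Put $G=I-\kappa\Psi$. If $\|x\|\ge\|x'\|$, then $G(x)=\tau x$ and $G(x')=\tau'x'$, where $0\le\tau'\le\tau<1$ and $(1-\tau)\|x\|\ge(1-\tau')\|x'\|$. Hence

$$\|G(x)-G(x')\|\le\tau'\|x-x'\|+(\tau-\tau')\|x\|\le\tau'\|x-x'\|+(1-\tau')(\|x\|-\|x'\|)\le\|x-x'\|.$$

Thus $\Psi$ is Lipschitz continuous, and $A+\Psi$ is m-accretive by (i).

Let $\|y\|<\theta$ and $y\in A(x)+\Psi(x)$. Since $\Psi(x)$ is a positive multiple of $x$, accretivity gives $\|\Psi(x)\|\le\|y\|<\theta$. Therefore $\Psi(x)=x/\kappa$, that is, $x=(I+\kappa A)^{-1}(\kappa y)$. Conversely, this point has norm less than $\kappa\theta$, so it solves the inclusion. This proves $(R_\kappa)$. $\square$

We also use McShane's theorem: a real $1$-Lipschitz function on a subset of a metric space has a $1$-Lipschitz extension to the whole space. Applied to each coordinate, it extends nonexpansive mappings with values in $\ell_\infty^d$.

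## 3 Global convergence of the inexact proximal point method

Put $t_0=0$ and $t_n=\sum_{k=1}^n1/\lambda_k$. For a function $f$ of two indices and $n>m\ge1$, let

$$\mathcal Lf(n,m)=\lambda_n\big(f(n,m)-f(n-1,m)\big)+\lambda_m\big(f(n,m)-f(n,m-1)\big).$$

Induction on $n+m$ gives a *comparison principle* on each triangle $K\le m\le n\le N$. If $\mathcal Lf\le0$ for $K<m<n$, and $f\le0$ for $m=K$ and for $m=n$, then $f\le0$ on the whole triangle.

Define $D(n,m)\ge0$ for $n\ge m\ge0$ by the recursion

$$D(m,m)=0,\qquad D(n,0)=t_n,\qquad\mathcal LD(n,m)=2\quad\text{for }n>m\ge1. \tag{3.1}$$

The convergence theorem rests on two lemmas.

**Lemma 3.1.** *For every $n\ge1$ one has $\lambda_nD(n,n-1)=W_n$.*

**Proof.** Consider the Markov chain on $\{0,\dots,n\}$ that jumps from $k\ge1$ to $k-1$ at rate $\lambda_k$ and is absorbed at $0$. For functions on $\{0,\dots,n\}^2$, put

$$Q_1f(i,j)=\lambda_i(f(i,j)-f(i-1,j))\quad\text{for }i\ge1,\qquad Q_1f(0,j)=0,$$

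and define $Q_2$ in the same way in the second variable. These operators commute, and $e^{-t(Q_1+Q_2)}$ is the transition semigroup of two independent copies of the chain.

Let $\tilde D$ be the antisymmetric extension of $D$. By (3.1) and antisymmetry,

$$(Q_1+Q_2)\tilde D=g,\qquad g(i,j):=\operatorname{sign}(i-j)\,(\mathbf 1_{i\ge1}+\mathbf 1_{j\ge1}).$$

Both copies are eventually absorbed and $\tilde D(0,0)=0$. Hence $\tilde D=\int_0^\infty e^{-t(Q_1+Q_2)}g\,dt$. We apply $Q_1$ to this identity and evaluate at $(n,n)$. The left side becomes $\lambda_nD(n,n-1)$, while

$$Q_1g(i,j)=\lambda_i\,(2\cdot\mathbf 1_{j=i}+2\cdot\mathbf 1_{j=i-1}-\mathbf 1_{i=1})\quad\text{for }i\ge1.$$

Let $P_k(t)$ be the probability that the chain started at $n$ is at $k$ at time $t$. We obtain

$$\lambda_nD(n,n-1)=\int_0^\infty\Big(2\sum_{k=1}^n\lambda_kP_k(P_k+P_{k-1})-\lambda_1P_1\Big)dt.$$

The forward equations give $P_0'=\lambda_1P_1$ and

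$$\frac12\frac d{dt}\sum_{k=0}^nP_k^2=\sum_{k=1}^n\lambda_kP_k(P_{k-1}-P_k).$$

Since $\sum_kP_k^2$ equals $1$ at $t=0$ and tends to $1$ as $t\to\infty$, it follows that

$$\lambda_nD(n,n-1)=4\sum_{k=1}^n\frac1{\lambda_k}\int_0^\infty(\lambda_kP_k)^2dt-1.$$

The function $\lambda_kP_k$ is the density of a sum of independent exponential variables with rates $\lambda_k,\dots,\lambda_n$. Its Fourier transform is $\prod_{j=k}^n\lambda_j/(\lambda_j+\mathrm i\xi)$, and Plancherel's theorem yields (1.4). $\square$

**Remark 1.** For constant parameters, the formula $\int_0^\infty(1+\xi^2)^{-j-1}d\xi=\frac\pi2\binom{2j}j4^{-j}$ gives

$$W_n=4n\binom{2n}n4^{-n}-1.$$

If $\lambda_n$ is nonincreasing, replacing every $\lambda_j$ by $\lambda_k$ can only increase the $k$th term of (1.4). Hence

$$W_n\le4\sqrt{n/\pi}\quad\text{whenever }\lambda_n\text{ is nonincreasing.} \tag{3.2}$$

**Lemma 3.2.** *Let $T$ be accretive, let $x_n$ satisfy (1.2), and let $K\ge0$ and $N\ge K+2$. Suppose that $M,\alpha,\eta\ge0$ are such that*

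$$\|x_j-x_K\|\le M+\alpha(t_j-t_K)\quad\text{and}\quad\|e_j\|\le\eta\qquad\text{for }K<j\le N.$$

*Then*

$$\lambda_N\|x_N-x_{N-1}\|\le\alpha+\Big(\eta+\frac M{2(t_{N-1}-t_K)}\Big)W_N.$$

**Proof.** Put $d(n,m)=\|x_n-x_m\|$. For $K<m<n\le N$ we have

$$(\lambda_n+\lambda_m)(x_n-x_m)+v_n-v_m=\lambda_n(x_{n-1}-x_m)+\lambda_m(x_n-x_{m-1})+e_n-e_m.$$

By accretivity, the left side has norm at least $(\lambda_n+\lambda_m)d(n,m)$. Thus $\mathcal Ld\le2\eta$, which is the inequality of [6, 10].

Let $H$ solve $\mathcal LH=0$ for $K<m<n$, with $H(m,m)=0$ and $H(n,K)=1$ for $n>K$. Then $0\le H\le1$. Since $\mathcal L$ annihilates $t_n-t_m$, the comparison principle gives

$$d(n,m)\le MH(n,m)+\alpha(t_n-t_m)+\eta D(n,m).$$

The function $f(n,m)=(t_m-t_K)H(n,m)$ vanishes for $m=K$ and for $m=n$, and $\mathcal Lf(n,m)=H(n,m-1)\le1$. A second comparison gives $f\le D/2$. It remains to take $(n,m)=(N,N-1)$ and apply Lemma 3.1. $\square$

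We can now remove the boundedness assumption below the threshold.

**Theorem 3.3.** *Let $T$ be an m-accretive mapping on a Banach space $X$, with $T^{-1}$ Lipschitz continuous at $0$ with modulus $\kappa$. Assume that*

$$\limsup_n\kappa\lambda_n<\tfrac12,\qquad\varepsilon_n\to0,\qquad\limsup_n\varepsilon_nW_n<1.$$

*Then every sequence satisfying (1.2) and (1.3) converges linearly to the solution $\bar x$ of (1.1). The convergence is superlinear if $\lambda_n\to0$.*

**Proof.** We may assume that $\bar x=0$. Choose $\gamma<1$ such that $\varepsilon_n(1+W_n)\le\gamma$ and $2\kappa\lambda_n\le\gamma$ for all large $n$.

We first show that $e_n\to0$. Fix a large $K$, let $n\ge K+2$ and put $\eta=\max_{K<j\le n}\|e_j\|$. By (2.1) with $(x,v)=(x_K,v_K)$, Lemma 3.2 applies with $N=n$, $M=0$ and $\alpha=\|v_K\|+\eta$. Together with (1.3), it gives

$$\|e_n\|\le\varepsilon_n\|v_K\|+\gamma\max_{K<j\le n}\|e_j\|.$$

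If the maximum is attained at $j=n$, then $\|e_n\|\le\|v_K\|/(1-\gamma)$. So the errors are bounded, and

$$\limsup_n\|e_n\|\le\gamma\sup_{j>K}\|e_j\|.$$

Letting $K\to\infty$, we obtain $e_n\to0$.

Now let $b$ be as in Definition 2.2 and put $u=x_n+v_n/\lambda_n=x_{n-1}+e_n/\lambda_n$. We claim that

$$\|x_n\|\le\|u-y/\lambda_n\|+2\kappa\|y\|\quad\text{whenever }\|y\|\le b/2. \tag{3.3}$$

For $0<\mu<1/\kappa$, the point $z=(I+\mu^{-1}T)^{-1}(y/\mu)$ satisfies $y-\mu z\in T(z)$ and $\mu\|z\|\le\|y\|$. Thus $\|y-\mu z\|\le b$, and Definition 2.2 gives $\|z\|\le\kappa\|y\|/(1-\kappa\mu)$. By accretivity,

$$\|x_n-z\|\le\|u-z-(y-\mu z)/\lambda_n\|.$$

The triangle inequality and the limit $\mu\to0$ give (3.3).

Take $y$ in the direction of $u$, with norm $\min\{b/2,\lambda_n\|u\|\}$. For large $n$, (3.3) yields

$$\|x_n\|\le\max\Big\{\|x_{n-1}\|-\frac{(1-\gamma)b/2-\|e_n\|}{\lambda_n},\ \ \gamma\|x_{n-1}\|+2\kappa\|e_n\|\Big\}.$$

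The first term is eventually at most $\|x_{n-1}\|-\delta$ for some $\delta>0$. Hence $x_n$ is bounded, and $\ell=\limsup\|x_n\|$ satisfies $\ell\le\max\{\ell-\delta,\gamma\ell\}$. Therefore $x_n\to0$, and also $v_n\to0$.

Finally, as in [1, Theorem 4.1], for large $n$ we have

$$\|x_n\|\le\kappa\|v_n\|\le\kappa\lambda_n(1+\varepsilon_n)(\|x_n\|+\|x_{n-1}\|),$$

which gives both rates. $\square$

To show that the constant $1$ cannot be increased, we first realize the recursion (3.1) in finite dimensions.

**Lemma 3.4.** *Let $N\ge1$ and $\theta>0$. There exist an integer $d$, an m-accretive function $A:\ell_\infty^d\to\ell_\infty^d$ with $A(0)=0$, and points $z_0=0,z_1,\dots,z_N$ such that*

$$\|z_n-z_m\|\ge D(n,m)\quad\text{and}\quad\|\lambda_n(z_n-z_{n-1})+A(z_n)\|\le1+\theta\qquad\text{for }0\le m<n\le N.$$

**Proof.** Extend $D$ symmetrically. We first show that $D$ is a metric and that

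$$D(n,l)+D(k,m)\le D(n,m)+D(k,l)\quad\text{for }l\le m\le k\le n. \tag{3.4}$$

Place independent Poisson clocks of rates $\lambda_j$ at the sites $j=1,\dots,N$, and start one particle at each site $0,\dots,N$. When clock $j$ rings, all particles at $j$ move to $j-1$. The particles keep their order, so the set $J(t,j)$ of starting points of those located at $j$ at time $t$ is an interval, possibly empty. For an interval $J$, put $\delta_J(n,m)=|\mathbf 1_J(n)-\mathbf 1_J(m)|$. Then

$$D(n,m)=\mathbb E\int_0^\infty\sum_{j=1}^N\delta_{J(t,j)}(n,m)\,dt,$$

because conditioning on the first move of the two particles shows that the right side satisfies (3.1). The triangle inequality follows, and $D$ is positive off the diagonal by (3.1).

It suffices to check (3.4) for each $\delta_J$. If $\mathbf 1_J(m)=\mathbf 1_J(k)$, it is the triangle inequality. If $m\in J$ and $k\notin J$, then $n\notin J$ and equality holds. If $k\in J$ and $m\notin J$, then $l\notin J$ and equality holds again.

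The coordinates of our space are the pairs $i=(n,m)$ with $0\le m<n\le N$. For such a pair, define

$$\phi_i(k)=\begin{cases}D(n,m)-D(n,k)&\text{for }0\le k\le m,\\ D(k,m)&\text{for }m\le k\le n.\end{cases}$$

This function is $1$-Lipschitz for $D$ on each of the two ranges. For $l\le m\le k\le n$, inequality (3.4) gives $\phi_i(k)-\phi_i(l)\le D(k,l)$, and the triangle inequality gives $\phi_i(l)-\phi_i(k)\le D(k,l)$. We can therefore extend $\phi_i$ to a $1$-Lipschitz function on $\{0,\dots,N\}$.

Define vectors $y_k$ and $u_k$ by

$$y_k(i)=\phi_i(k)-\phi_i(0),\qquad u_k(i)=\mathbf 1_{k=n}-\mathbf 1_{k=m}\qquad\text{for }i=(n,m).$$

Put $w_0=0$ and $w_k=\lambda_k(y_{k-1}-y_k)+u_k$ for $k\ge1$. Then

$$w_n(i)=w_m(i)\quad\text{for }i=(n,m). \tag{3.5}$$

Indeed, the difference of the two sides is $2-\mathcal LD(n,m)$ if $m\ge1$, and $1-\lambda_n(t_n-t_{n-1})$ if $m=0$.

Choose $\sigma>0$ with $2\sigma\lambda_k\le\theta$ for $1\le k\le N$, and put $z_k=y_k+\sigma(u_k-u_0)$. For $n>m$, the coordinate $(n,m)$ of $z_n-z_m$ equals $D(n,m)+2\sigma$. Every other coordinate has absolute value at most $D(n,m)+\sigma$.

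Take $\mu>0$ such that $\mu\|w_n-w_m\|\le\sigma$ for all $n,m$. By (3.5), the mapping $F(z_k)=z_k-\mu w_k$ is nonexpansive on $\{z_0,\dots,z_N\}$. Extend it to a nonexpansive mapping of the whole space and put $A=(I-F)/\mu$. This function is m-accretive by Lemma 2.3, and $A(z_k)=w_k$. Finally,

$$\lambda_n(z_n-z_{n-1})+A(z_n)=u_n+\sigma\lambda_n(u_n-u_{n-1})$$

has norm at most $1+\theta$. $\square$

**Theorem 3.5.** *Let $\lambda_n$ be bounded and assume that $\liminf_n\varepsilon_nW_n>1$. For every $\kappa>0$ there exist an m-accretive mapping $T$ on $\ell_\infty$ with property $(R_\kappa)$ and a sequence satisfying (1.2) and (1.3) such that $\|x_n\|\ge t_n\to\infty$.*

**Proof.** Choose $\theta>0$ and $n_0$ with $\varepsilon_nW_n\ge1+2\theta$ for $n>n_0$. For each $N\ge1$, let $E_N$, $A_N$ and $z^N_0,\dots,z^N_N$ be the space, the function and the points of Lemma 3.4. For $n>N$, continue by exact proximal steps for $A_N$. By (2.1), $\|z_n^N\|\le(1+\theta)t_n$ for all $n$. Put also

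$$E_0=\mathbb R,\qquad A_0=I,\qquad z_n^0=\xi\prod_{j=1}^n(1+1/\lambda_j)^{-1},$$

which is an exact proximal sequence for any $\xi>0$.

The $\ell_\infty$-sum $X$ of the spaces $E_N$, $N\ge0$, is isometric to $\ell_\infty$. For $x=(x^N)\in X$, let $A(x)=(A_N(x^N))_N$ if this family is bounded, and $A(x)=\emptyset$ otherwise. Taking suprema over $N$ shows that $A$ is accretive. The resolvents of the $A_N$ are nonexpansive and fix $0$, so they can be applied componentwise to any element of $X$. Hence $A$ is m-accretive.

Let $T=A+\Psi$ be given by Lemma 2.3(ii), and let $x_n=(z_n^N)_N\in X$. Then (1.2) holds with $\|e_n\|\le1+2\theta$. The component $N=n$ shows that

$$\|x_n\|\ge D(n,0)=t_n,\qquad\lambda_n\|x_n-x_{n-1}\|\ge\lambda_nD(n,n-1)=W_n.$$

Thus (1.3) holds for $n>n_0$. The component $N=0$ gives $\lambda_n\|x_n-x_{n-1}\|\ge z_n^0$, so (1.3) also holds for $n\le n_0$ if $\xi$ is large enough. $\square$

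**Corollary 3.6.** *Let $\lambda_n=\lambda n^{-\beta}$ with $\lambda>0$ and $\beta\ge0$. Let $\kappa>0$, with $\kappa\lambda<1/2$ if $\beta=0$, and let $c_\beta$ be given by (1.5).*

*(i) If $\limsup\sqrt n\,\varepsilon_n<c_\beta$, the conclusion of Theorem 3.3 holds for every m-accretive mapping whose inverse is Lipschitz continuous at $0$ with modulus $\kappa$.*

*(ii) If $\liminf\sqrt n\,\varepsilon_n>c_\beta$, some m-accretive mapping on $\ell_\infty$ with property $(R_\kappa)$ has an unbounded sequence satisfying (1.2) and (1.3).*

**Proof.** It is enough to show that $W_n/\sqrt n\to1/c_\beta$. Substituting $\xi=y\lambda_n/\sqrt n$ in (1.4) and writing $k=\lceil un\rceil$, we get

$$\frac{W_n+1}{\sqrt n}=\frac4\pi\int_0^1\!\!\int_0^\infty\Big(\frac kn\Big)^\beta\prod_{j=k}^n\Big(1+\frac{y^2}n\Big(\frac jn\Big)^{2\beta}\Big)^{-1}dy\,du.$$

Put $V(u)=(1-u^{2\beta+1})/(2\beta+1)$. The integrand tends to $u^\beta e^{-y^2V(u)}$ and is dominated by the integrable function $(1+y^2V(u))^{-1}$. The limit is therefore

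$$\frac2{\sqrt\pi}\int_0^1\frac{u^\beta\,du}{\sqrt{V(u)}}=\frac{2}{\sqrt{\pi(2\beta+1)}}\,B\Big(\frac{\beta+1}{2\beta+1},\frac12\Big)=\frac1{c_\beta},$$

where $B$ is Euler's beta function. $\square$

**Remark 2.** Keeping only the factor $j=n$ in (1.4) gives $W_n\le2\sum_{k\le n}\lambda_n/\lambda_k$. So $W_n$ is bounded when $\sup_n\lambda_{n+1}/\lambda_n<1$. For such parameters, Theorem 3.3 needs no more of the tolerances than the condition $\varepsilon_n\downarrow0$ of [1].

## 4 Boundedness in $L_p$ spaces

When $T$ is only known to have a zero, the admissible tolerances depend on the geometry of the space. The argument of [8] compares each error with the decrease of the squared distance to a solution during the same step. For $p>2$ this loses too much, and we make the comparison over dyadic blocks of steps instead. Throughout this section we assume that, for some $\Lambda\ge1$,

$$\lambda_{n+1}\le\lambda_n\le\Lambda\lambda_{2n}\quad\text{and}\quad\varepsilon_{n+1}\le\varepsilon_n\qquad\text{for all }n. \tag{4.1}$$

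Put $a_k=2^{k/2}\varepsilon_{2^k}$. By monotonicity, (1.6) is equivalent to $\sum_ka_k^r<\infty$. The letters $c$ and $C$ denote positive constants that depend at most on $p$ and $\Lambda$.

We need one classical fact. Let $1<p<\infty$, $q=\max\{2,p\}$ and $\Phi(x)=\|x\|^q$. There is a metric $\rho$ on $L_p$ such that

$$\Phi(y)-\Phi(x)-\Phi'(x)(y-x)\ge c\,\rho(x,y)^2\quad\text{and}\quad\|x-y\|^q\le C\rho(x,y)^2. \tag{4.2}$$

For $p\le2$, this holds with $\rho(x,y)=\|x-y\|$ and $c=p-1$ (see [15]). For $p>2$, write $s^{\langle\nu\rangle}=|s|^\nu\operatorname{sign}s$ and use the Mazur map, putting $\rho(x,y)=\|x^{\langle p/2\rangle}-y^{\langle p/2\rangle}\|_{L_2}$. Then (4.2) follows by integrating the scalar inequalities

$$|t|^p-|s|^p-ps^{\langle p-1\rangle}(t-s)\ge c\,(t^{\langle p/2\rangle}-s^{\langle p/2\rangle})^2,\qquad C(t^{\langle p/2\rangle}-s^{\langle p/2\rangle})^2\ge|t-s|^p.$$

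These are clear for $s=0$, and otherwise homogeneity and symmetry reduce them to $s=1$. In each of them, the quotient of the left side by the right side is then continuous and positive for $t\ne1$, and stays away from $0$ as $t\to1$ and as $|t|\to\infty$.

**Theorem 4.1.** *Assume (4.1), and let $T:X\rightrightarrows X$ be an accretive mapping with a zero. Suppose that either*

*(a) $X$ is any Banach space and (1.6) holds with $r=1$, or*

*(b) $X$ is an $L_p$ space, $1<p<\infty$, and (1.6) holds with $r=r(p)$.*

*Then every sequence satisfying (1.2) and (1.3) is bounded, and $\sum_n\|e_n\|/\lambda_n<\infty$.*

**Proof.** We may assume that $0\in T(0)$. Let $q$ be the exponent conjugate to $r$, so that $q=\infty$ in case (a) and $q=\max\{2,p\}$ in case (b). Put

$$R_n=\|x_0\|+\sum_{j=1}^n\frac{\|e_j\|}{\lambda_j},\qquad\sigma_k=2^{k/2}\max_{2^k<n\le2^{k+1}}\|x_n-x_{n-1}\|.$$

By (2.1), $\|x_n\|\le R_n$. By (1.3),

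$$\|e_n\|/\lambda_n\le2^{-k}a_k\sigma_k\quad\text{for }2^k<n\le2^{k+1}. \tag{4.3}$$

We claim that for every $k\ge2$ there are an integer $K\in[2^{k-2},2^{k-1}]$ and a number $M_k\ge0$ with

$$\|x_j-x_K\|\le M_k\big(1+2^{-k/2}(j-K)\big)\quad\text{for }K\le j\le2^{k+1}, \tag{4.4}$$

in such a way that

$$\|(M_2,\dots,M_l)\|_q\le CR_{2^{l+1}}\quad\text{for all }l\ge2. \tag{4.5}$$

In case (a), take any $K$ in this range and $M_k=2R_{2^{k+1}}$.

In case (b), put $\rho_n=\rho(x_{n-1},x_n)$. Accretivity gives $\Phi'(x_n)v_n\ge0$, and $x_{n-1}-x_n=(v_n-e_n)/\lambda_n$. So (4.2) yields

$$c\rho_n^2\le\|x_{n-1}\|^q-\|x_n\|^q+q\|x_n\|^{q-1}\|e_n\|/\lambda_n.$$

Summation gives

$$\sum_{j\le n}\rho_j^2\le CR_n^q. \tag{4.6}$$

Fix $k$, write $N=2^{k-2}$, and put

$$\Delta_k=\sum_{N<j\le8N}\rho_j^2,\qquad\nu=\frac1N\sum_{N<j\le8N}\rho_j\le\sqrt{7\Delta_k/N}.$$

Let $K$ be the smallest maximizer on $\{N,\dots,8N\}$ of the function

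$$i\mapsto\sum_{N<j\le i}\rho_j-\nu(i-N).$$

This function vanishes at $N$ and is nonpositive for $i\ge2N$, so $K\le2N$. Maximality and the triangle inequality give $\rho(x_j,x_K)\le\nu(j-K)$ for $K\le j\le8N$. By (4.2),

$$\|x_j-x_K\|\le C\Delta_k^{1/q}\big(2^{-k/2}(j-K)\big)^{2/q}.$$

Since $2/q\le1$, this proves (4.4) with $M_k=C\Delta_k^{1/q}$. Each index $j$ occurs in at most three of the sums $\Delta_k$, so (4.5) follows from (4.6). The claim is proved.

Now let $2^k<n\le2^{k+1}$. By (4.1),

$$t_j-t_K\ge(j-K)/\lambda_K\ \text{ for }j\ge K,\qquad t_{n-1}-t_K\ge2^{k-1}/\lambda_K,\qquad\lambda_K\le\Lambda^3\lambda_n.$$

In view of (4.3) and (4.4), Lemma 3.2 applies between the indices $K$ and $n$ with

$$M=M_k,\qquad\alpha=2^{-k/2}\lambda_KM_k,\qquad\eta=2^{2-k}\lambda_K\sum_{i=k-2}^ka_i\sigma_i.$$

Using (3.2), we obtain

$$\sigma_k\le CM_k+C\sum_{i=k-2}^ka_i\sigma_i. \tag{4.7}$$

Put $Z_l=\sum_{k=0}^la_k\sigma_k$. By (4.3), $R_{2^{l+1}}\le R_1+Z_l$. Hence (4.5) and (4.7) give

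$$\|(\sigma_2,\dots,\sigma_l)\|_q\le C_1(R_1+Z_l),$$

with $C_1$ independent of $l$. Choose $k_0\ge1$ such that $C_1\|(a_k)_{k>k_0}\|_r\le1/2$. Hölder's inequality yields

$$Z_l\le Z_{k_0}+\tfrac12(R_1+Z_l)\quad\text{for }l>k_0.$$

Thus $Z_l$ is bounded, and so is $R_n$. $\square$

We turn to the counterexamples. Multiplying $T$, $\lambda_n$ and $e_n$ by a common constant, we may assume that $\lambda_1=1$. Then $h_n:=1/\lambda_n\ge1$. If $S$ is a linear operator of norm at most $1$, then $I-S$ is m-accretive. By the *orbit* of a vector $u$ we mean the exact sequence

$$u_0=u,\qquad u_n=(I+h_n(I-S))^{-1}u_{n-1}.$$

The building block is a slow wave on a cycle. For $k\ge1$, put $d_k=\lceil4h_{2^k}2^{k/2}\rceil$ and $\omega=2\pi/d_k$. Let $Y_k$ be the $L_p$ space of the cyclic group $\mathbb Z_{d_k}$ with the uniform probability. Let $S$ be the shift $(Sf)(j)=f(j+1)$, and let $f_k(j)=\cos\omega j$. The orbit of $f_k$ is

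$$u_n^k(j)=\operatorname{Re}(\zeta_ne^{\mathrm i\omega j}),\qquad\zeta_n=\prod_{m=1}^n\big(1+h_m(1-e^{\mathrm i\omega})\big)^{-1}.$$

For $m\le2^k$ we have

$$|1+h_m(1-e^{\mathrm i\omega})|^2=1+2h_m(1+h_m)(1-\cos\omega)\le1+2h_m^2\omega^2\le1+5\cdot2^{-k}.$$

Thus $|\zeta_n|\ge e^{-5/2}$ for $n\le2^k$. Moreover, $|\zeta_n-\zeta_{n-1}|=h_n|1-e^{\mathrm i\omega}||\zeta_n|$, and $h_n\ge h_{2^k}/\Lambda$ for $n>2^{k-1}$.

A function $\operatorname{Re}(\zeta e^{\mathrm i\omega j})$ is bounded by $|\zeta|$ and has mean square $|\zeta|^2/2$. Its norm in $Y_k$ therefore lies between $|\zeta|/2$ and $|\zeta|$. Consequently $\|u_n^k\|\le1$ for all $n$, and

$$\|u_n^k\|\ge c,\qquad\|u_n^k-u_{n-1}^k\|\ge c\,2^{-k/2}\qquad\text{for }2^{k-1}<n\le2^k, \tag{4.8}$$

where $c$ depends only on $\Lambda$.

**Theorem 4.2.** *Assume (4.1), and let $X$ be an infinite-dimensional $L_p$ space, $1\le p\le\infty$. If (1.6) fails for $r=r(p)$, there is a bounded linear m-accretive operator on $X$ with an unbounded sequence satisfying (1.2) and (1.3).*

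**Proof.** For an operator $S$ of norm at most $1$ and a vector $u$ with orbit $u_n$, put

$$L(S,u)=\sum_n\varepsilon_n\|u_n-u_{n-1}\|.$$

It suffices to find such a pair on $\ell_p$ with $L(S,u)=\infty$. Indeed, extend $S$ by the identity to $\ell_p\oplus_p\mathbb R\cong\ell_p$. The unbounded sequence

$$x_n=\Big(u_n,\ \sum_{j\le n}\varepsilon_j\|u_j-u_{j-1}\|\Big)$$

then satisfies (1.2) and (1.3) for $T=I-S$. The space $X$ contains an isometric copy of $\ell_p$ that is the range of a projection $\Pi$ of norm one, so $I-S\Pi$ gives an example on $X$.

Let $p=1$. Take for $S$ the right shift and for $u$ the first unit vector. Then $u_n$ is the law of a sum of independent geometric variables, with total variance $\sum_{j\le n}h_j(1+h_j)\le2nh_n^2$. By Chebyshev's inequality, at least half of its mass lies on at most $5\sqrt n\,h_n$ integers. Hence

$$\|u_n-u_{n-1}\|_1=h_n\|(I-S)u_n\|_1\ge h_n\|u_n\|_\infty\ge\frac1{10\sqrt n},$$

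and $L(S,u)=\infty$.

Let $1<p\le\infty$, and let $q=\max\{2,p\}$, the exponent conjugate to $r$. Take $b_1,\dots,b_l\ge0$ with $\|b\|_q=1$.

- If $p\ge2$, consider the $\ell_p$-sum of $Y_1,\dots,Y_l$, with $S$ acting componentwise, and $u=(b_kf_k)_k$. Then $\|u\|\le1$.
- If $p<2$, consider the $L_p$ space of $\mathbb Z_{d_1}\times\dots\times\mathbb Z_{d_l}$ with the uniform probability. Let $S$ be translation by $(1,\dots,1)$ and let $u(j_1,\dots,j_l)=\sum_kb_kf_k(j_k)$. By orthogonality, $\|u\|_p\le\|u\|_2\le1$.

In both cases there is a linear map of norm one onto $Y_k$ that intertwines the shifts and sends $u$ to $b_kf_k$. It is the coordinate projection in the first case, and the average over the other variables in the second. Applying (4.8) on each block $2^{k-1}<n\le2^k$, we get

$$L(S,u)\ge c\sum_{k=1}^la_kb_k.$$

Since $\sum a_k^r=\infty$, the right side can be made arbitrarily large. So for every $j\ge1$ there is a pair $(S_j,u^{(j)})$ on a finite-dimensional $L_p$ space with $\|u^{(j)}\|\le1$ and $L(S_j,u^{(j)})\ge4^j$. The $\ell_p$-sum of these spaces is isometric to $\ell_p$. For $S=\bigoplus_jS_j$ and $u=(2^{-j}u^{(j)})_j$, we have $L(S,u)\ge2^j$ for every $j$. $\square$

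For instance, the tolerances $\varepsilon_n=n^{-1/2}(\log(n+2))^{-\tau}$, $\tau\ge0$, guarantee boundedness in an infinite-dimensional $L_p$ space exactly when $\tau>1/r(p)$. Under the regularity assumptions of Theorem 3.3, a small multiple of $n^{-1/2}$ is enough, by (3.2). Our last example shows that regularity can gain no more than this in any of these spaces, even for Lipschitz continuous functions.

**Proposition 4.3.** *Assume (4.1), let $X$ be an infinite-dimensional $L_p$ space, $1\le p\le\infty$, and let $\kappa>0$. There is a constant $C_0$, depending only on $\Lambda$, with the following property. If $\liminf\sqrt n\,\varepsilon_n>C_0$, then some Lipschitz continuous m-accretive function $T:X\to X$ with property $(R_\kappa)$ has an unbounded sequence satisfying (1.2) and (1.3).*

**Proof.** Since $\kappa$ is arbitrary, the normalization $\lambda_1=1$ is harmless. On the $\ell_p$-sum of $\mathbb R,Y_2,Y_3,\dots$, let $S$ be zero on $\mathbb R$ and the shift on each $Y_k$. Let the first component of $x_n$ be the orbit of a number $\xi>0$, and let its component in $Y_k$ be $\alpha_n^ku_n^k$, where

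$$\alpha_n^k=h_{2^{k-2}}\min\big\{\max\{n-2^{k-2},0\},\,2^{k-2}\big\}.$$

The first component of $\lambda_n(x_n-x_{n-1})+(I-S)x_n$ is zero, and its component in $Y_k$ is

$$\lambda_n(\alpha_n^k-\alpha_{n-1}^k)u_{n-1}^k.$$

This vanishes unless $2^{k-2}<n\le2^{k-1}$, and then it has norm at most $1$.

Embed the space in $X$ as in the preceding proof. Let $T=I-S\Pi+\Psi$, where $\Psi$ is given by Lemma 2.3(ii) with $\theta=1$. Then (1.2) holds with $\|e_n\|\le2$. For $k\ge2$ and $2^{k-1}<n\le2^k$, relations (4.1) and (4.8) give

$$\|x_n\|\ge c\,2^{k-2},\qquad\lambda_n\|x_n-x_{n-1}\|\ge c'\sqrt n,$$

where $c'>0$ depends only on $\Lambda$. So the sequence is unbounded, and with $C_0=2/c'$ it satisfies (1.3) for all $n$ beyond an index that does not depend on $\xi$. Taking $\xi$ large enough secures (1.3) for the remaining steps. $\square$
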